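# The price of normality for empirical Bayes predictive densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost when a predictive density for a $p$-variate normal outcome is required to be normal itself. We assume that $p\ge3$ and that the variances are known, with future-to-past ratio $r$. Accuracy is measured by Kullback–Leibler regret against the ideal linear predictive density. We prove that the James–Stein type empirical Bayes density of Xu and Zhou always has regret at most $1/r+1/(2r^2)$. When $p\to\infty$ with $r$ bounded and $r\sqrt p\to\infty$, this is asymptotically the minimax regret among normal densities with diagonal covariance. The corresponding value is $\frac12\log(1+2/r)+1/(2r^2)$ among all normal densities, and $\log(1+1/r)$ among all densities. For mixtures of $K$ normal densities, we determine the minimax regret up to universal constants, simultaneously in $p$, $r$ and $K$.

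*AMS subject classifications:* primary 62C12; secondary 62C20, 62J07.

*Keywords:* Predictive density; Kullback–Leibler loss; Empirical Bayes; Oracle inequality; Minimax regret; Normal mixture.

## 1. Introduction

A predictive density of normal form is easy to report, to simulate from, and to pass to a later stage of an analysis. The Bayesian predictive densities obtained from Stein-type shrinkage priors do not have this form [3,7]. It is therefore useful to know what the convenience costs.

Let $X\sim N_p(\theta,v_xI_p)$ be observed and let $Y\sim N_p(\theta,v_yI_p)$ be an independent future outcome. Throughout, $p\ge3$ and the variances are known. We rescale so that $v_x=1$ and $v_y=r$. If $X$ and $Y$ are sample means, then $1/r$ is the ratio of the future sample size to the past one, so a small $r$ represents a long horizon. The Kullback–Leibler (KL) risk of a predictive density $\hat p$ is
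$$R(\theta,\hat p)=E\log\frac{p(Y\mid\theta)}{\hat p(Y\mid X)}.$$

The prior $N_p(0,\tau I_p)$ yields the "linear" predictive density
$$q_\lambda(\cdot\mid x)=N_p\big(\lambda x,(r+\lambda)I_p\big),\qquad \lambda=\tau/(1+\tau).$$
With $s=\|\theta\|^2$, the best constant coefficient is $\lambda^*=s/(p+s)$. Its risk is the *oracle risk*
$$R^*(s)=\frac p2\log\Big(1+\frac{s}{r(p+s)}\Big),$$
a concave function of $s$. We call $\Delta(\theta,\hat p)=R(\theta,\hat p)-R^*(\|\theta\|^2)$ the *regret*.

Xu and Zhou [13] sought densities that combine a simple form with a small risk. They proposed
$$\hat p_{p-2}=q_{\hat\lambda},\qquad \hat\lambda=\Big(1-\frac{p-2}{\|x\|^2}\Big)_+,$$
and their proof bounds its regret by $2/r+5/r^2+4/r^3$. This parallels the oracle inequality for the James–Stein estimator [4,5]. Mukherjee and Johnstone [10] studied normal densities with an estimated scale and gave another bound, also of order $r^{-3}$ for small $r$. In contrast, Yano and Komaki [15, Lemma 4.2] showed that the non-normal Bayesian density $\hat p_H$ under the harmonic prior $\|\theta\|^{2-p}$ satisfies
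$$\Delta(\theta,\hat p_H)\le\log(1+1/r)\qquad\text{for all }p\ge3,\ r>0,\ \theta.\tag{1}$$
Okudo and Komaki [11] projected $\hat p_H$ onto normal families, and found numerically that a full covariance matrix does slightly better than a scalar one.

These results leave open whether the gap between $r^{-3}$ and $\log(1/r)$ is caused by the proofs, by the empirical Bayes method, or by normality itself. Normal densities are known to be suboptimal under sparsity [10]. Here, however, the oracle is itself normal, and normal densities are minimax to first order over ellipsoids [12].

To separate the three causes, define the *minimax regret* of a class $\mathcal C$ by
$$\rho(\mathcal C)=\inf_{\hat p\in\mathcal C}\ \sup_{\theta\in\mathbb R^p}\Delta(\theta,\hat p).$$
We consider the class $\mathcal D$ of normal densities with diagonal covariance, the class $\mathcal N_K$ of mixtures of at most $K$ normal densities, and the class $\mathcal A$ of all densities. Means, covariance matrices and weights may be arbitrary measurable functions of $x$.

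In Section 2, we reduce the regret bound for $\hat p_{p-2}$ to $1/r+1/(2r^2)$. In Section 3, we find the exact asymptotics of $\rho(\mathcal D)$, $\rho(\mathcal N_1)$ and $\rho(\mathcal A)$ when $r$ is bounded and $r\sqrt p\to\infty$. In that regime $\hat p_{p-2}$ is asymptotically optimal in $\mathcal D$, and no normal density avoids the term $1/(2r^2)$. In Section 4, we find the order of $\rho(\mathcal N_K)$ and $\rho(\mathcal A)$ for all $p\ge3$, $r>0$ and $K\ge1$. Section 5 discusses the results, and the Appendix contains the proofs of the lemmas.

## 2. A sharp oracle inequality

Write $S=\|X\|^2$, $k=p-2$ and $u=1/(r+\hat\lambda)$. As in [4], we treat $S$ as a Poisson mixture. Let $j/2$ be Poisson with mean $s/2$, and put
$$n=p+j,\qquad m=n-2=k+j.$$
Then $S\mid j\sim\chi^2_n$. We write $E_j$ for expectation given $j$.

**Lemma 1.** *We have $2\Delta(\theta,\hat p_{p-2})=E[F_1+F_2+F_3]-\Gamma$, where $\Gamma=2R^*(s)-2ER^*(j)\ge0$ and*
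$$F_1=E_j\Big[u\frac{(\hat\lambda S-j)^2}{S}\Big],\qquad F_2=pE_j\int_{\hat\lambda}^{j/n}\frac{j/n-y}{(r+y)^2}\,dy,\qquad F_3=jE_j\Big[u\Big(\frac kS-\frac pn\Big)\Big].$$

**Proof.** See Appendix. □

**Theorem 1.** *For all $p\ge3$, $r>0$ and $\theta\in\mathbb R^p$,*
$$R(\theta,\hat p_{p-2})\le R^*(\|\theta\|^2)+\frac1r+\frac1{2r^2}.$$

**Proof.** By Lemma 1, it suffices to show that $F_1\le2/r$ and $F_2+F_3\le1/r^2$ for every even $j\ge0$. Since $\hat\lambda S=(S-k)_+$,
$$|\hat\lambda S-j|\le|S-m|,\qquad E_j[(S-m)^2/S]=2.\tag{2}$$
As $u\le1/r$, the bound on $F_1$ follows. We also have
$$F_2\le\frac p{2r^2}E_j(\hat\lambda-j/n)^2.$$

Suppose first that $j\ge2$. Using $p/n-k/m=2j/(nm)$,
$$E_j\Big(\hat\lambda-\frac jn\Big)^2\le E_j\Big(\frac kS-\frac pn\Big)^2=\frac{2k^2}{m^2(m-2)}+\frac{4j^2}{n^2m^2}.\tag{3}$$
Integration by parts against the $\chi^2_n$ density gives $E_j[u(m/S-1)]=-2E_j[du/dS]$. Therefore
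$$F_3=\frac{2jk^2}{m}E_j\big[u^2S^{-2};S>k\big]-\frac{2j^2}{nm}E_ju.\tag{4}$$
Moreover, $E_j[S^{-2};S>k]=P_j/\{m(m-2)\}$, where $P_j=P(\chi^2_{m-2}>k)$. Dropping the last term of (4), we obtain
$$r^2(F_2+F_3)\le\frac{k^2(p+2jP_j)}{m^2(m-2)}+\frac{2pj^2}{n^2m^2}.\tag{5}$$

For $j\ge4$, we use $P_j\le1$ and $p(m-2)\le n^2$. The right side of (5) is then at most $\{k^2(p+2j)+2j^2\}/\{m^2(m-2)\}$. This is at most 1, because the denominator exceeds the numerator by
$$(j-4)k^2+(3j^2-4j)k+(j-4)j^2.$$

For $j=2$, we have $m=p$. Also $P_2\le1/2$, since the median of a gamma distribution lies below its mean [2]. The right side of (5) is thus at most $1-4/p^2+8/\{p(p+2)^2\}<1$.

Finally, let $j=0$. Then $F_3=0$, and we need $E_0\hat\lambda^2\le2/p$. For $y=S-k>0$,
$$(y+k)(y+1)^2\ge y^3+(k+2)y^2+3y\ge\Big(k+\frac72\Big)y^2\ge p\Big(1+\frac1{2k}\Big)y^2.$$
It follows that, for all $S>0$,
$$\hat\lambda^2\le\frac{2}{p(2+1/k)}\cdot\frac{(S-k+1)^2}{S}.$$
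The last factor has expectation $2+1/k$, which completes the proof. □

## 3. The minimax regret of normal predictive densities

### 3.1. A rank-one correction

An error in $\hat\lambda$ affects both the mean and the variance of $q_{\hat\lambda}$. The error in the mean lies along $x$, so a normal density can allow for it by spreading out in that direction. Define
$$\tilde p(\cdot\mid x)=N_p\Big(\hat\lambda x,\ (r+\hat\lambda)I_p+2(1-\hat\lambda)\frac{xx'}{\|x\|^2}\Big).$$
The added term is a matrix form of Morris's variance correction [9]. The full-covariance densities in [11] have the same shape.

**Lemma 2.** *If $p\to\infty$ and $r\to r_0\in(0,\infty)$, then*
$$\limsup\ \sup_\theta\Delta(\theta,\tilde p)\le\frac12\log\Big(1+\frac2{r_0}\Big)+\frac1{2r_0^2}.$$

**Proof.** See Appendix. □

### 3.2. Exact constants

Our lower bounds rest on the following Bayesian reduction. Put $\eta=p^{-1/2}$. From now on, $c$ and $C$ denote positive universal constants.

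**Lemma 3.** *Let $\lambda$ have any distribution $\pi$ on $[0,1)$, and let $X\mid\lambda\sim N_p(0,(1-\lambda)^{-1}I_p)$. For every $\hat p$,*
$$\sup_\theta\Delta(\theta,\hat p)\ge E\,\mathrm{KL}\big(q_\lambda(\cdot\mid X)\,\|\,\hat p(\cdot\mid X)\big).\tag{6}$$
*If $\pi$ is supported on $[0,\eta]$, then also*
$$\sup_\theta\Delta(\theta,\hat p)\ge c\inf_{\|x\|^2\ge p}\int\mathrm{KL}\big(q_\lambda(\cdot\mid x)\,\|\,\hat p(\cdot\mid x)\big)\,\pi(d\lambda).\tag{7}$$

**Proof.** See Appendix. □

We shall also use the notation
$$t=\log(1+\tau)=-\log(1-\lambda),\qquad w=\frac r{1+r},\qquad W=\frac{rX+Y}{1+r},\qquad \zeta(t)=\log(e^t-1+w).$$
Here $W\mid\theta\sim N_p(\theta,wI_p)$, and $\zeta$ is increasing and concave on $[0,\infty)$.

**Theorem 2.** *Let $p\to\infty$, with $r=r_p$ bounded above and $r\sqrt p\to\infty$. Then*
$$\rho(\mathcal D)\sim\frac1r+\frac1{2r^2},\qquad \rho(\mathcal N_1)\sim\frac12\log\Big(1+\frac2r\Big)+\frac1{2r^2},\qquad \rho(\mathcal A)\sim\log\Big(1+\frac1r\Big).$$
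*For fixed $r$, these values are attained in the limit by $\hat p_{p-2}$, $\tilde p$ and $\hat p_H$, respectively.*

**Proof.** We may assume that $r$ converges. The upper bounds follow from Theorem 1, Lemma 2 and (1). When $r\to0$, the first two expressions are equivalent, so Theorem 1 replaces Lemma 2.

For the lower bounds, put $\epsilon=r^{1/2}p^{-1/4}$, so that $\epsilon\sqrt p\to\infty$ and $\epsilon/r\to0$. We apply (6) with $t$ uniform on $[0,\epsilon]$. Note that $0\le\lambda\le\epsilon$.

Given $X$, the variable $(1-\lambda)S$ has the $\chi^2_p$ distribution conditioned to lie in $[e^{-\epsilon}S,S]$. Since $\log(S/p)=t+O_P(p^{-1/2})$, the endpoints satisfy
$$\frac{e^{-\epsilon}S-p}{\sqrt p}\to-\infty,\qquad \frac{S-p}{\sqrt p}\to\infty$$
in probability. The fourth moment of $(\chi^2_p-p)/\sqrt p$ is bounded, so the conditioned distribution has variance $2p(1+o_P(1))$. Also $S/p\to1$ in probability. Hence $V=\mathrm{Var}(\lambda\mid X)$ satisfies
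$$pV\to2,\qquad SV\to2\qquad\text{in probability.}\tag{8}$$

With $\bar\lambda=E(\lambda\mid X)$, the posterior mixture of the $q_\lambda$ has covariance $\Sigma=(r+\bar\lambda)I_p+VXX'$. Among normal densities, the posterior expected divergence in (6) is minimized by matching moments. The minimum is
$$\frac12\log\det\Sigma-\frac p2E[\log(r+\lambda)\mid X].$$
For diagonal covariances, $\det\Sigma$ is replaced by $\prod_i\Sigma_{ii}$. By Taylor's formula,
$$\log(r+\bar\lambda)-E[\log(r+\lambda)\mid X]\ge \frac V{2(r+\epsilon)^2}.$$
The two minima are therefore at least
$$\frac{pV}{4(r+\epsilon)^2}+\frac12\log\Big(1+\frac{SV}{r+\epsilon}\Big)\qquad\text{and}\qquad\frac{pV}{4(r+\epsilon)^2}+\frac12\sum_{i=1}^p\log\Big(1+\frac{VX_i^2}{r+\epsilon}\Big).$$
We have $V\max_iX_i^2/r=O_P(\log p/(pr))=o_P(1)$. By (8), the ratios of these nonnegative quantities to the asserted values of $\rho(\mathcal N_1)$ and $\rho(\mathcal D)$ tend to 1 in probability. Fatou's lemma gives the two lower bounds.

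Over $\mathcal A$, the minimum of the right side of (6) is the conditional mutual information $I(t;Y\mid X)$. Since $X-Y$ is independent of $(t,W)$, this equals $I(t;W)-I(t;X)$. The norms of $W$ and $X$ are sufficient for $t$, so
$$I(t;Y\mid X)=H(\zeta(t)+N)-H(t+N).$$
Here $H$ is differential entropy, and $N$ is a centered $\log\chi^2_p$ variable independent of $t$, with standard deviation $\sigma=O(p^{-1/2})$. For the first term,
$$H(\zeta(t)+N)\ge H(\zeta(t))\ge\log\epsilon+\log\zeta'(\epsilon)=\log\epsilon+\log(1/w)+o(1).$$
For the second, let $d(y)$ be the distance from $y$ to $[0,\epsilon]$. Conditioning on $N$ gives $Ed(t+N)\le\sigma^2/(2\epsilon)$. Bounding entropy by cross-entropy with the density $e^{-d(y)/\sigma}/(\epsilon+2\sigma)$ yields
$$H(t+N)\le\log(\epsilon+2\sigma)+\frac\sigma{2\epsilon}=\log\epsilon+o(1).$$
Thus $\rho(\mathcal A)\ge\log(1+1/r)-o(1)$. This suffices because $r$ is bounded. □

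**Examples.** The following table compares the bound from [13] with the limits in Theorem 2.

| $r$ | $2/r+5/r^2+4/r^3$ | $\mathcal D$ | $\mathcal N_1$ | $\mathcal A$ |
|---|---|---|---|---|
| $1$ | $11$ | $1.5$ | $1.05$ | $0.69$ |
| $0.1$ | $4520$ | $60$ | $51.52$ | $2.40$ |

**Remark 1.** Xu and Zhou [13, Section 5] suggested using different shrinkage coefficients for the mean and the variance. All such densities belong to $\mathcal D$. In the regime of Theorem 2, they cannot improve the leading term of the maximum regret of $\hat p_{p-2}$.

## 4. Normal mixtures and long horizons

We now allow $K$ normal components and remove the restrictions on $r$. Define
$$L=\log\Big(1+\frac1{r\sqrt p}\Big),\qquad M=\sqrt p\,L,\qquad \psi(y)=\min(y,y^2).$$
The past data cannot reliably distinguish among coefficients $\lambda\in[0,\eta]$. Over this interval, $\log(r+\lambda)$ covers a range of length $L$, which the future data resolve to within about $\eta$. Thus $M$ counts the variance levels that only the future can tell apart.

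**Theorem 3.** *For all $p\ge3$, $r>0$ and $K\ge1$,*
$$\rho(\mathcal A)\asymp\log(1+M),\qquad \rho(\mathcal N_K)\asymp\log(1+M)+\min\Big\{\frac{M^2}{K^2},\frac{\sqrt p\,M}{K}\Big\},$$
*where $\asymp$ means that the ratio lies between two positive universal constants.*

The minimum in the statement equals $p\psi(L/K)$. We prove the lower and upper bounds in turn.

### 4.1. Lower bounds

Let $\alpha(P,Q)=\int\sqrt{PQ}$ denote the Bhattacharyya affinity. Jensen's inequality gives $\mathrm{KL}(P\|Q)\ge-2\log\alpha(P,Q)$. Put $\omega=\log(r+\lambda)$. If $Q$ is normal with covariance eigenvalues $e^{\beta_1},\dots,e^{\beta_p}$, the formula for the affinity of two normal densities gives
$$-2\log\alpha(q_\lambda,Q)\ge D_Q(\omega):=\sum_{i=1}^p\log\cosh\frac{\omega-\beta_i}2.\tag{9}$$
We fix $x$ with $\|x\|^2\ge p$ and apply (7) with three priors.

*Two points.* Let $\pi$ be uniform on $\{0,\eta\}$. The difference of the means gives
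$$\alpha(q_0,q_\eta)\le\exp\Big\{-\frac{\eta^2\|x\|^2}{4(2r+\eta)}\Big\}\le e^{-1/(8r+4)}.$$
The KL divergence dominates $\int(\sqrt P-\sqrt Q)^2$. By the triangle inequality,
$$\mathrm{KL}(q_0\|\hat p)+\mathrm{KL}(q_\eta\|\hat p)\ge1-\alpha(q_0,q_\eta).$$
Hence $\rho(\mathcal A)\ge c\min(1,1/r)$.

*A grid.* Let $\pi$ be uniform on the coefficients $\lambda_i$ with $\omega=\log r+i\eta$, for $0\le i\le\lfloor M\rfloor$. By (9), the convexity of $\log\cosh$, and the bound $\log\cosh y\ge y^2/3$ for $|y|\le1$,
$$\alpha(q_{\lambda_i},q_{\lambda_{i'}})\le e^{-|i-i'|/24}.$$
The Gram matrix of the functions $\sqrt{q_{\lambda_i}}$ therefore has norm at most 50. Consequently $\sum_i\alpha(q_{\lambda_i},\hat p)^2\le50$ for every density $\hat p$. By Jensen's inequality, the average divergence is at least $\log(M/50)$. Since $M\le1/r$, the first two priors together give
$$\rho(\mathcal N_K)\ge\rho(\mathcal A)\ge c\log(1+M).\tag{10}$$

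*An interval.* Let $\omega$ be uniform on $[\log r,\log r+L]$. Since $\log\cosh$ is even and convex,
$$D_Q(\omega)+D_Q(\omega')\ge2p\log\cosh\frac{\omega-\omega'}4.$$
Hence the set on which $D_Q(\omega)<p\log\cosh\{L/(8K)\}$ has diameter at most $L/(2K)$.

Now let $\hat p=\sum_b\gamma_bQ_b$ be a mixture of at most $K$ normal densities. The sets belonging to its components cover at most half of the interval. Moreover,
$$\alpha(q_\lambda,\hat p)\le\sum_b\sqrt{\gamma_b}\,\alpha(q_\lambda,Q_b)\le\sqrt K\max_b\alpha(q_\lambda,Q_b).$$
On the uncovered part, therefore, $\mathrm{KL}(q_\lambda\|\hat p)\ge p\log\cosh\{L/(8K)\}-\log K$. Since $\log\cosh(y/8)\ge c\psi(y)$, it follows from (7) that
$$p\psi(L/K)\le C\{\rho(\mathcal N_K)+\log K\}.$$
If $K\le1+M$, the term $\log K$ is absorbed by (10). If $K>1+M$, then $p\psi(L/K)\le M/(1+M)\le\log(1+M)$, and (10) alone suffices. This proves the lower bounds. □

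### 4.2. Upper bounds

As is standard in density estimation (see, for example, [14]), we compare a mixture with one well-chosen component. The next lemma allows that choice to depend on both $X$ and $\theta$. Put
$$t^*=\log(1+s/p),\qquad \hat t=\log\max(1,S/p),\qquad T=\sqrt p\,\big(e^{|\hat t-t^*|}-1\big).$$

**Lemma 4.** *(i) Let $t=t(X,\theta)\ge0$, $\lambda=1-e^{-t}$ and $a=e^{\zeta(t^*)-\zeta(t)}$. Then*
$$E\log\frac{q_{\lambda^*}(Y\mid X)}{q_\lambda(Y\mid X)}\le1+\frac p2EG(a),\qquad\text{where } G(a)=a-1-\log a+(a-1)^2.$$
*(ii) $E(1+T)^6\le C$ for all $p\ge3$ and $\theta$.*

**Proof.** See Appendix. □

If $r\ge1$, then $\log(1+M)\asymp1/r$, and Theorem 1 gives both upper bounds. Suppose then that $r\le1$. In this case $M\ge\log2$, and $\zeta(\eta)-\zeta(0)\le\log(1+3\eta/r)\le3L$. By concavity, for each integer $i\ge1$, the image under $\zeta$ of
$$J_i=\big[(\hat t-i\eta)_+,\ \hat t+i\eta\big]$$
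has length at most $6iL$.

We construct the mixture as follows. Let $K_i=\lfloor(K-1)/(2i^2)\rfloor$. Whenever $K_i\ge1$, divide $J_i$ into $K_i$ cells whose images under $\zeta$ have equal length. Collect the right endpoints of all these cells, together with the point $t_0=\hat t+\eta$. This gives at most $K$ values of $t$. Let $\bar p_K$ be the equally weighted mixture of the corresponding linear densities.

Since $\bar p_K\ge q_\lambda/K$ for each component, Lemma 4(i) yields
$$\Delta(\theta,\bar p_K)\le\log K+1+\frac p2EG(a)\tag{11}$$
for any rule that selects a component. Put $i=\lfloor T\rfloor+1$, so that $t^*\in J_i$. We select a component for which
$$G(a)\le Ci^6\psi(L/K).\tag{12}$$
We use three elementary bounds: $G(e^{-y})\le2\psi(y)$ for $y\ge0$; $G(a)\le\frac32(a-1)^2$ for $a\ge1$; and $\psi(by)\le b^2\psi(y)$ for $b\ge1$.

If $K_i\ge1$, then $K_i\ge K/(8i^2)$. Select the right endpoint of a cell of $J_i$ containing $t^*$. Then $a=e^{-y}$ with $0\le y\le48i^3L/K$, and (12) follows.

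If $K_i=0$, then $K\le2i^2$, and we select $t_0$. When $t_0\ge t^*$, we have $a=e^{-y}$ with $0\le y\le6iL$. When $t_0<t^*$,
$$0<a-1=(e^{t^*-t_0}-1)\zeta'(t_0)\le\eta T\zeta'(\eta)\le\frac{4T\eta}{\eta+r}=4T(1-e^{-L})\le4i\min(1,L).$$
In either case $G(a)\le Ci^2\psi(L)\le Ci^2K^2\psi(L/K)$, which again gives (12).

By (11), (12) and Lemma 4(ii),
$$\sup_\theta\Delta(\theta,\bar p_K)\le\log K+1+Cp\psi(L/K).$$
Apply this with $K'=\min(K,\lceil M\rceil)$ in place of $K$. Then $\log K'+1\le C\log(1+M)$, and $p\psi(L/K')\le1$ if $K'=\lceil M\rceil$. This proves the bound on $\rho(\mathcal N_K)$. Taking $K=\lceil M\rceil$ gives the bound on $\rho(\mathcal A)$, and completes the proof of Theorem 3. □

**Examples.**

(i) Suppose that $p^{-1/2}\le r\le1$. Then
$$\rho(\mathcal N_K)\asymp\log(1+1/r)+(Kr)^{-2}.$$
The number of components necessary and sufficient to reach the optimal order is thus of order $1/\{r\sqrt{\log(1+1/r)}\}$.

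(ii) The asymptotic minimaxity argument in [13] requires the regret per coordinate to vanish as $p\to\infty$. A single normal density can achieve this uniformly in $\theta$ if and only if $r\sqrt p\to\infty$. In that case $\hat p_{p-2}$ does so, by Theorem 1. An unrestricted density can achieve it if and only if $\log(1+L)=o(p)$.

(iii) Fix $p$ and $K$, and let $r\to0$. Then $\rho(\mathcal N_K)$ has order $(p/K)\log(1/r)$, whereas $\rho(\mathcal A)$ has order $\log\log(1/r)$. By scale invariance of the harmonic prior, (1) is an equality at $\theta=0$. Hence $\hat p_H$, although optimal in Theorem 2, has maximum regret of suboptimal order at such horizons.

## 5. Discussions

The constants in Theorem 2 have a simple reading. Estimating the shrinkage coefficient costs $1/r$ through the predictive mean and $1/(2r^2)$ through the predictive variance. A full covariance matrix reduces the first cost to $\frac12\log(1+2/r)$ but leaves the second unchanged. Averaging over the coefficient places both inside the logarithm, giving $\frac12\log(1+2/r+1/r^2)$. This is the classical advantage of Bayesian over plug-in prediction [1,6], appearing at the level of the hyperparameter.

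Some questions remain. We have not found exact constants for $K\ge2$, or when $r\sqrt p$ stays bounded. Our criterion is also regret rather than dominance. We have not determined when $\tilde p$ or $\bar p_K$ dominates the best invariant predictive density, which is minimax for the risk itself [8].

## Appendix

**Proof of Lemma 1.** The formula for the divergence between two normal densities gives
$$2R(\theta,\hat p_{p-2})=E\big[p\log(1+\hat\lambda/r)+u(\hat\lambda^2S-2\hat\lambda\,\theta'X+s-p\hat\lambda)\big].$$
For bounded $f$ and $X_0\sim N_p(0,I_p)$, the Poisson representation reads
$$E\big[f(\|X_0\|^2)e^{b\theta'X_0}\big]=\sum_{i\ge0}\frac{(b^2s/2)^i}{i!}Ef(\chi^2_{p+2i}).$$
Differentiating once and twice at $b=1$, and multiplying by $e^{-s/2}$, we obtain
$$E[f(S)\,\theta'X]=E[jf(S)],\qquad E[f(S)(\theta'X)^2]=E[j(j-1)f(S)].\tag{13}$$
The second identity extends to all $f\ge0$ by monotone convergence. Shifting the Poisson index and using $Ef(\chi^2_m)=E_j[mf(S)/S]$ also gives $sEf(S)=E[jmf(S)/S]$. Since $jm=j^2+jk$,
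$$2R(\theta,\hat p_{p-2})-2ER^*(j)=E\Big[p\log\frac{r+\hat\lambda}{r+j/n}+u\Big\{\frac{(\hat\lambda S-j)^2}S+\frac{jk}S-p\hat\lambda\Big\}\Big].$$
The integral in $F_2$ equals $\log\{(r+\hat\lambda)/(r+j/n)\}+u(j/n-\hat\lambda)$. The right side is therefore $E[F_1+F_2+F_3]$. Finally, $\Gamma\ge0$ because $R^*$ is concave and $Ej=s$. □

**Proof of Lemma 2.** Let $\tilde u=1/(r+2-\hat\lambda)\le u$ be the precision of $\tilde p$ in the direction of $X$. Twice the loss of $\tilde p$ exceeds twice the loss of $\hat p_{p-2}$ by
$$\log(u/\tilde u)-(u-\tilde u)\{r+(\hat\lambda S-\theta'X)^2/S\}.$$
By (13) and Lemma 1,
$$2\Delta(\theta,\tilde p)=E[\tilde F_1+F_2+F_3+F_4]-\Gamma,$$
where $\tilde F_1$ is $F_1$ with $\tilde u$ in place of $u$, and
$$F_4=E_j\big[\log(u/\tilde u)-(u-\tilde u)(r-j/S)\big].$$

It suffices to consider sequences of parameters along which $\lambda^*\to l\in[0,1]$. Then $j/n\to l$ in probability. Put
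$$g=1-l,\qquad u_0=\frac1{r_0+l},\qquad \tilde u_0=\frac1{r_0+2-l},\qquad h=gu_0.$$

Consider first a deterministic sequence of values of $j$ with $j/n\to l$. Under $E_j$, both $\hat\lambda$ and $j/S$ tend to $l$ in probability. The variables $(S-m)^2/S$, $n(k/S-p/n)^2$ and $n^2/S^2$ have bounded second moments for large $p$, so they are uniformly integrable. Also,
$$F_2\le\frac p2E_j\Big[\Big(\frac kS-\frac pn\Big)^2\max\Big\{u,\frac1{r+j/n}\Big\}^2\Big].$$
From (2), (3) and (4), we obtain
$$\limsup\tilde F_1\le2\tilde u_0,\qquad \limsup F_2\le gh^2,\qquad \limsup F_3\le2lh^2-2l^2u_0,$$
$$F_4\to\log(1+2h)-(u_0-\tilde u_0)(r_0-l).$$
These four values sum to $\log(1+2h)+2lh+(1+l)h^2$. By the proof of Theorem 1 and the bound $F_4\le\log(1+2/r)+1/r$, the sum $\tilde F_1+F_2+F_3+F_4$ is bounded above uniformly in $j$. The same upper limit therefore holds for its expectation.

We next claim that $\liminf\Gamma\ge lg(2h+h^2)$. For $l=0$ or $l=1$, this is just $\Gamma\ge0$. Otherwise, note that
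$$\kappa(y):=-2(R^*)''(y)=p\{(y+pw)^{-2}-(y+p)^{-2}\}$$
is positive and decreasing. Taylor's formula gives $\Gamma\ge\frac12E[(j-s)^2\kappa(\max(j,s))]$. The variable $(j-s)^2/(2s)$ has mean 1 and bounded second moment. Since $j/p\to l/g$ in probability, $s\kappa(\max(j,s))$ tends to $lg\{(1+h)^2-1\}$ in probability. The claim follows, and so
$$\limsup2\Delta(\theta,\tilde p)\le\log(1+2h)+2l^2h+(1+l^2)h^2.$$

Since $h\le(1-l)/r_0$, the last term is at most $1/r_0^2$. For the other two,
$$\log\frac{1+2/r_0}{1+2h}\ge\frac{2(1-r_0h)}{r_0+2}=\frac{2lu_0(1+r_0)}{r_0+2}\ge lu_0\ge2l^2h,$$
where the last step uses $2lg\le1$. This proves the lemma. □

**Proof of Lemma 3.** Given $\lambda$, draw $\theta$ from $N_p(0,\tau I_p)$. Then $q_\lambda$ is the conditional density of $Y$ given $X$, so
$$ER(\theta,\hat p)=ER(\theta,q_\lambda)+E\,\mathrm{KL}(q_\lambda\|\hat p).$$
Direct calculation and concavity give $ER(\theta,q_\lambda)=R^*(p\tau)\ge ER^*(\|\theta\|^2)$. Averaging over $\pi$ proves (6).

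For $\lambda\le\eta\le3^{-1/2}$, we have $\log(1-\lambda)+\lambda\ge-\lambda^2$. On the set $\|x\|^2\ge p$, the ratio of the density of $X$ under $\lambda$ to the $N_p(0,I_p)$ density is thus
$$(1-\lambda)^{p/2}e^{\lambda\|x\|^2/2}\ge e^{-p\lambda^2/2}\ge e^{-1/2}.$$
Since $\inf_pP(\chi^2_p\ge p)>0$, restricting (6) to this set gives (7). □

**Proof of Lemma 4.** (i) Let $\varphi_v$ be the $N_p(0,vI_p)$ density. The marginal representation of George, Liang and Xu [3] gives
$$q_\lambda(Y\mid X)=\varphi_{1+r}(Y-X)\,\frac{\varphi_{\tau+w}(W)}{\varphi_{\tau+1}(X)}.$$
This identity holds pointwise, so $\tau$ may depend on $(X,\theta)$. Put $\tau^*=s/p$ and $\ell(y)=y-1-\log y$, and let
$$b=\frac{\tau^*+1}{\tau+1},\qquad U=\frac{\|W\|^2}{\tau^*+w}-p,\qquad U'=\frac{S}{\tau^*+1}-p.$$
Since $a=(\tau^*+w)/(\tau+w)$, we have $|b-1|\le|a-1|$. As $\ell\ge0$,
$$2\log\frac{q_{\lambda^*}}{q_\lambda}=p\ell(a)+(a-1)U-p\ell(b)-(b-1)U'\le pG(a)+\frac{U^2+U'^2}{2p}.$$
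Finally, $EU^2=2p(w^2+2\tau^*w)/(\tau^*+w)^2\le2p$, and likewise $EU'^2\le2p$.

(ii) Let $\nu=ES=p+s$, $\hat S=\max(S,p)$ and $\xi=|S-\nu|/\sqrt\nu$. Then
$$T=\frac{\sqrt p\,|\hat S-\nu|}{\min(\hat S,\nu)},\qquad |\hat S-\nu|\le|S-\nu|.$$
If $S\ge\nu/2$, then $T\le2\xi$. Otherwise $T\le\nu\le4\xi^2$. For $i\ge2$, the $i$th cumulant of $(S-\nu)/\sqrt\nu$ is
$$2^{i-1}(i-1)!\,(p+is)\,\nu^{-i/2}\le2^{i-1}i!.$$
Each moment of $\xi$ is therefore bounded uniformly in $p$ and $\theta$. □
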